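\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\title{\bf Two siblings: computational limits on selecting conditional main effects under the randomized Exponential Time Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how well conditional main effects (CMEs) can be selected by any computationally feasible method. We consider models of $s$ CMEs on distinct pairs of $p$ binary factors, with bounded group sizes, coefficients of constant order and a constant identifiability margin. Under a uniform random design with noise variance $\sigma^2$, exhaustive search selects such a model exactly from $O((s+\sigma^2)\log p)$ observations. Efficient methods are governed by a second, local margin $\delta$, which can be arbitrarily small. Assume the randomized Exponential Time Hypothesis, and let $\delta$ be small and $n,p$ polynomial in $s$. We prove that with $n\le c_\eps\sigma^2/\delta^2$ observations, no subexponential-time method can guarantee at most $(1-\eps)s$ misspecified effects, where the empty model has $s$. This holds for every efficiently samplable design, and already with two siblings and two cousins per group. Under the uniform design, a polynomial-time method selects exactly with $O(\sigma^2/\delta^2)$ additional observations, so the bound is sharp up to a constant factor whenever this term dominates. Assuming $\mathrm{NP}\ne\mathrm{RP}$, we also characterize the finite sets of positive integer coefficients for which selection is tractable.
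\end{abstract}

\section{Introduction}

This paper proves a limit on the selection of \textit{conditional main effects} (CMEs) which applies to all efficient methods. For factors $A$ and $B$ with levels $\pm1$, the CME $A|B+$ has covariate $x_A(1+x_B)/2$, and $A|B-$ has covariate $x_A(1-x_B)/2$. A CME carries more information than the two-factor interaction (2FI) of $A$ and $B$, since it also names the factor which acts and the level of the other factor at which it acts. In a genetic study, this is the difference between learning that two genes interact and learning which one switches the other on. We ask what this extra information costs.

CMEs were proposed as a tool for de-aliasing by Wu (2015) and Su and Wu (2017), and their algebra was studied by Sabbaghi (2020). Mak and Wu (2019) brought them to observational data. They grouped CMEs into \textit{siblings}, which share the acting (parent) factor, and \textit{cousins}, which share the conditioned factor. Their Theorem 2 shows that the LASSO can be selection inconsistent with three active siblings, even for independent factors. In response they proposed \texttt{cmenet}, a non-convex bi-level method which converges to a stationary point and performs well in simulations. Xie and Deng (2026) gave an adaptive version for generalized linear models. This raises the question of whether a good enough penalty, or any other efficient method, can remove the difficulty caused by siblings.

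Under the randomized Exponential Time Hypothesis, the answer is no. We construct models with $s$ active CMEs, and at most \textit{two} siblings per group, which exhaustive search selects exactly from $O(s\log s)$ uniform observations at unit noise. Yet for any polynomial sample size, every subexponential-time method misspecifies almost $s$ effects on some of these models. More generally, we identify a \textit{local margin} $\delta$ which governs efficient selection. For the bounded-group models of Section 2 under the uniform design, the sample size needed in polynomial time is of order exactly $\sigma^2/\delta^2$, once $\delta$ is small and this quantity exceeds $(s+\sigma^2)\log p$.

Hardness results for general sparse regression go back to Natarajan (1995), and were extended to concave penalties by Chen et al.\ (2017). Zhang, Wainwright and Jordan (2014) derived a statistical--computational gap for prediction from a worst-case assumption, and Gao and Aragam (2025) transferred it to variable selection. The latter is the closest result we know of. In these works the hardness comes from a specially built design matrix, so they do not apply to a prescribed dictionary such as that of CMEs. Our hard instances lie entirely in the coefficients. The resulting bound holds for every efficiently samplable two-level design, rules out even weak recovery, and is attained by an algorithm with no logarithmic loss.

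Section 2 defines the models and margins, and gives the statistical benchmark. Section 3 states the lower bound, a dichotomy for coefficient values, and a consequence for the \texttt{cmenet} criterion. Section 4 presents the matching algorithm, and Section 5 closes with open questions. All proofs are in the appendices.

\section{Background and motivation}

\subsection{CME models and configurations}

The design consists of rows $\mathbf{x}_1,\dots,\mathbf{x}_n\in\{-1,+1\}^p$. Given the design, the responses $y_i\sim\mathcal N(f(\mathbf{x}_i),\sigma^2)$ are independent. The \textit{uniform design} has independent fair signs as entries; it is the latent model of Mak and Wu (2019) with $\rho=0$. Candidate effects are all main effects (MEs) and all CMEs.

\begin{definition}[Simple model]
A \textup{simple model} of size $s$ is a linear combination $f$, with nonzero coefficients, of a set $\A$ of $s$ CMEs, no two of which involve the same pair of factors. Its \textup{interaction graph} $G=(V,E)$ has these $s$ pairs as edges, and the factors which occur in them as vertices.
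\end{definition}

A simple model has a unique expansion into MEs and 2FIs,
\begin{equation}\label{eq:expand}
f(\mathbf{x})=\frac12\sum_{j\in V}a_jx_j+\frac12\sum_{e=\{j,k\}\in E}b_ex_jx_k .
\end{equation}
Selecting the CMEs means undoing this expansion. A \textit{pattern} at vertex $j$ is a vector $u_j=(u_{j,e})_{e\ni j}$ with entries in $\{0,\pm1\}$, and we write $\ip{u_j}{b}=\sum_{e\ni j}u_{j,e}b_e$. For $e=\{j,k\}$, the entry $u_{j,e}=\pm1$ stands for the CME $J|K\pm$ with coefficient $\pm b_e$. A \textit{labeling} $u$ assigns a pattern to each vertex. It \textit{satisfies} the edge $e=\{j,k\}$ if exactly one of $u_{j,e},u_{k,e}$ is nonzero. A \textit{configuration} is a labeling which satisfies every edge, that is, a choice of one of the four CMEs on each edge.

Every representation of $f$ by MEs and CMEs needs at least one CME on each edge. The sparsest representations are therefore exactly the configurations $u$ with
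\begin{equation}\label{eq:fit}
\ip{u_j}{b}=a_j\qquad\text{for all }j\in V.
\end{equation}
We denote the true configuration by $z$, and call the model \textit{identifiable} if no other configuration solves \eqref{eq:fit}. As in Mak and Wu (2019), a selected set $\hat\A$ is scored by its number of misspecified effects,
\[\mathrm{mis}(\hat\A)=|\A\setminus\hat\A|+|\hat\A\setminus\A|.\]
The empty model scores $s$.

\subsection{Global and local margins}

\begin{definition}[Margins]
A simple model has \textup{global margin} $\mu$ if $\max_j|a_j-\ip{u_j}{b}|\ge\mu$ for every configuration $u\neq z$. It has \textup{local margin} $\delta$ if $|a_j-\ip{u_j}{b}|\ge\delta$ for every $j\in V$ and every pattern $u_j\ne z_j$.
\end{definition}

The global margin is a quantitative form of identifiability. The local margin measures whether each sibling group can be identified on its own, by matching an ME to a signed sum of 2FIs. With a single 2FI, this matching is Rule 1 of Su and Wu (2017).

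The two margins can be very different. Suppose $A$ interacts with $B,C,D$, with 2FI coefficients $1,1,2$, and suppose $a_A=2$. Viewed from $A$, the sibling groups $\{A|B+,A|C+\}$ and $\{A|D+\}$ fit equally well, so there is no positive local margin. The tie may still be broken by the MEs of $B,C,D$, or by factors much farther away in $G$.

\begin{definition}[Model class]
The class $\M(s,d,\delta)$ consists of the simple models of size $s$ on $p$ factors whose interaction graph has maximum degree at most $d$, whose coefficients have magnitudes in $[1/2,3]$, and which have global margin $1/2$ and local margin $\delta$.
\end{definition}

The choice $\delta=0$ imposes no local condition, so $\M(s,d,\delta)\subseteq\M(s,d,0)$.

\subsection{Selection without a time limit}\label{sec:stat}

Our procedures share the following \textit{estimation step}.
\begin{enumerate}
\item Estimate $E$ by the pairs $\{j,k\}$ with $|2n^{-1}\sum_iy_ix_{i,j}x_{i,k}|>1/4$.
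\item Fit \eqref{eq:expand} on this graph by least squares, giving $\hat a$ and $\hat b$.
\item For each vertex $j$, form the list $\Lambda_j=\{u_j:|\hat a_j-\ip{u_j}{\hat b}|\le1/4\}$.
\end{enumerate}
The procedure stops with the empty model if the graph has a degree above $d$, the fit is singular, or a list is empty. \textit{Exhaustive search} then looks through all configurations for one whose patterns all lie in the lists.

\begin{theorem}[Statistical benchmark]\label{thm:stat}
For each $d$ there is a constant $C$ such that, under the uniform design with $n\ge C(s+\sigma^2)\log p$, exhaustive search returns $\A$ with probability at least $1-1/p$ for every model in $\M(s,d,0)$.
\end{theorem}

The local margin plays no part here. The price is a search over $4^s$ configurations, and we show next that an exponential price cannot be avoided.

\section{CME selection: Lower bounds}

\subsection{Computational setting}

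A \textit{regime} specifies, for each $s$, integers $n$ and $p\ge s$ bounded by a polynomial in $s$, and rationals $\sigma>0$ and $\delta\ge0$, all computable in time polynomial in $s$. A design is \textit{samplable} if it is independent of the model and can be generated in time polynomial in $s$, up to total variation error $2^{-s}$. This covers the uniform design, the latent model with any fixed rational $\rho$, and any efficiently constructed designed experiment.

A \textit{procedure} is a randomized algorithm which maps the data to a set $\hat\A$. It may know $s$, $\sigma$ and $\delta$. In time $T$ it can read at most the first $T$ digits of each response. (Our own procedures use the responses only through averages and one well-conditioned least-squares fit, and we ignore rounding in their analysis.)

The \textit{randomized Exponential Time Hypothesis} (rETH; see Impagliazzo and Paturi, 2001; Calabro et al., 2008) asserts that, for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT on $N$ variables in time $O(2^{c_0N})$.

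\subsection{The two-sibling barrier}

\begin{theorem}[Two-sibling barrier]\label{thm:lower}
Assume rETH. For every $\eps\in(0,1)$ there is $c>0$ with the following property. Take any regime with
\[0\le\delta\le1/500\qquad\text{and}\qquad n\delta^2\le c\,\sigma^2\]
for all large $s$, any samplable design, and any procedure which runs in time $2^{cs}$ for all large $s$. Then for infinitely many $s$ there is a model in $\M(s,3,\delta)$, with positive coefficients and at most two active CMEs in each sibling and cousin group, for which
\[\PP\{\mathrm{mis}(\hat\A)>(1-\eps)s\}>1-\eps .\]
This remains true if the procedure is given $G$ and $b$ exactly.
\end{theorem}

For $\delta=0$ the condition on $n$ is empty, so no polynomial sample size helps. The theorem covers \texttt{cmenet} and its adaptive version, run with polynomially many sweeps and tuning values, and equally covers methods which use no penalty. The conclusion $(1-\eps)s$ is essentially the strongest possible, since the empty model attains $s$. The last sentence of the theorem locates the difficulty: it persists after the 2FI analysis has been done perfectly.

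The proof has three parts. First, we embed a Boolean circuit in a CME model, with linear overhead, so that the choice of parents spells out the accepted input. This is related to the NP-hardness of weighted graph orientation (Asahiro et al., 2011; Ebenlendr et al., 2014). Second, we perturb the coefficients to create the local margin. The data then leak information about the input, but can be simulated without it at a cost of $\exp\{O(sn\delta^2/\sigma^2)\}$. Ghoshal et al.\ (2024) use a related idea for constraint satisfaction with weak advice. Third, following Kumar and Sivakumar (1999), we encode the input so that a weakly accurate selection can be list decoded. Our code recovers only a fraction of the input, but this is enough to speed up a nearly optimal algorithm for uniquely satisfiable 3-SAT, which is a contradiction.

\subsection{Tractable and intractable coefficients}

The simulations of Mak and Wu (2019) give all active effects the same coefficient, while our hard models at $\delta=0$ use the values 1 and 2. The next result shows exactly where the difference lies.

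Call a finite set $W$ of positive integers \textit{$q$-Sidon} if distinct multisets of at most $q$ elements of $W$ have distinct sums. Let $\mathcal W(s,W,q)$ be the class of identifiable simple models of size $s$ with coefficients in $W$ and at most $q$ active CMEs in each sibling and cousin group.

\begin{theorem}[Coefficient dichotomy]\label{thm:sidon}
Fix $W$ and $q\ge1$.
\begin{enumerate}
\item[(a)] If $W$ is $q$-Sidon, a polynomial-time procedure returns $\A$ with probability at least $1-1/p$ for every model in $\mathcal W(s,W,q)$, under the uniform design with $n\ge C_{W,q}(s+\sigma^2)\log p$.
\item[(b)] If $W$ is not $q$-Sidon and $\mathrm{NP}\ne\mathrm{RP}$, then for every regime and samplable design, no polynomial-time procedure returns $\A$ with probability at least $1/2$ for all large $s$ and all models in $\mathcal W(s,W,q)$.
\end{enumerate}
\end{theorem}

Every $W$ is 1-Sidon, so within these classes two is the smallest group size at which hardness occurs. Every singleton is $q$-Sidon for all $q$. Simulation studies with equal coefficients therefore cannot reveal this barrier.

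\subsection{The \texttt{cmenet} criterion}

Let $\mathbf X$ hold the centered and normalized ME and CME columns. With equal sibling and cousin penalties $\lambda$, the criterion of Mak and Wu (2019) is
\[Q(\beta)=\frac1{2n}\|\mathbf y-\mathbf X\beta\|_2^2+\sum_{\mathcal G}\eta\Big(\sum_{k\in\mathcal G}g(\beta_k)\Big),\]
where
\[\eta(t)=\frac{\lambda^2}{\tau}\big(1-e^{-\tau t/\lambda}\big),\qquad g(t)=\int_0^{|t|}\Big(1-\frac{v}{\lambda\gamma}\Big)_+dv.\]
Here $\mathcal G$ runs over the $p$ sibling groups and $p$ cousin groups, and the ME of a factor belongs to both of its groups.

Their Proposition 1 gives strict convexity when $\tau+1/\gamma<\lambda_{\min}(\mathbf X^T\mathbf X)/(2n)$. For the full dictionary this never holds, because the covariates of $J|K+$ and $J|K-$ sum to that of $J$. Their Corollary 1 gives convergence to a stationary point when $\tau+1/\gamma<1/2$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm can upgrade this to global optimality throughout that range.

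\begin{proposition}[Hardness of the criterion]\label{prop:Q}
Let $\gamma=3$ and $\lambda=\tau=p^{-3}$. It is NP-hard to find $\beta$ with $Q(\beta)\le\inf Q+\lambda^2$, even when the design is an orthogonal array of strength four.
\end{proposition}

\section{CME selection: A matching algorithm}

\subsection{Algorithm statement}

After the estimation step, let $\hat z_j$ be the pattern minimizing $|\hat a_j-\ip{u_j}{\hat b}|$. A union bound shows that all these local guesses are correct once $n$ is also of order $\sigma^2\delta^{-2}\log p$. To match Theorem \ref{thm:lower} we must remove the logarithm, and so must correct a small constant fraction of wrong guesses.

We borrow the cluster method from coding theory. Sparse random errors are unlikely to be dense in any large connected set (Kovalev and Pryadko, 2013; Gottesman, 2014; Fawzi et al., 2018). Recent preprints use local search over such clusters to decode broad classes of quantum LDPC codes (arXiv:2612.17305; arXiv:2612.37329). We claim no novelty for this principle, and give a short version suited to CME labelings.

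Let $\ell=\lceil\log p\rceil$, and for a labeling $u$ let $H(u)=\#\{j:u_j\ne\hat z_j\}$. A \textit{move} on a nonempty connected vertex set $U$ replaces the pattern at every $j\in U$ by a different member of $\Lambda_j$, in such a way that all edges meeting $U$ are satisfied afterwards. A move is
\begin{itemize}
\item a \textit{repair} if $|U|\le\ell$ and $U$ meets a currently unsatisfied edge;
\item \textit{improving} if $|U|\le6\ell$ and it lowers $H$ by at least $|U|/2$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Match and repair}\label{alg}
\begin{algorithmic}[1]
\State Run the estimation step of Section \ref{sec:stat}, and set $u\gets\hat z$
\While{$u$ leaves some edge unsatisfied}
\State Make any repair (if there is none, return the empty model)
\While{an improving move exists}
\State Make any improving move
\EndWhile
\EndWhile
\State \Return the CMEs of the configuration $u$
\end{algorithmic}
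\end{algorithm}

\subsection{The selection threshold}

\begin{theorem}[Efficient selection]\label{thm:upper}
For fixed $d$, Algorithm \ref{alg} runs in time polynomial in $n$ and $p$. There is a constant $C$, depending only on $d$, such that under the uniform design with $\delta>0$ and
\[n\ge C\left\{(s+\sigma^2)\log p+\sigma^2/\delta^2\right\},\]
it returns $\A$ with probability at least $1-1/p$ for every model in $\M(s,d,\delta)$.
\end{theorem}

The algorithm does not need to know $s$, $\sigma$ or $\delta$. Theorems \ref{thm:lower} and \ref{thm:upper} combine to give the threshold.

\begin{corollary}[Sharp order]
Assume rETH and fix $d\ge3$. There are constants $c,C>0$ such that the following holds under the uniform design, in every regime with $0<\delta\le1/500$ and $\sigma^2/\delta^2\ge(s+\sigma^2)\log p$ for large $s$. Exact selection over $\M(s,d,\delta)$, with probability at least $1/2$ for all large $s$, is possible in polynomial time if $n\ge C\sigma^2/\delta^2$, and is impossible in time $2^{cs}$ if $n\le c\sigma^2/\delta^2$.
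\end{corollary}

For example, take $\sigma=1$, $p=s$ and $\delta=s^{-r}$ for a fixed integer $r\ge1$. Exhaustive search needs only $O(s\log s)$ observations, while polynomial-time selection needs $\Theta(s^{2r})$. Since Theorem \ref{thm:lower} holds for all samplable designs, none of them improves on the uniform design here by more than a constant factor.

\section{Conclusion and future work}

Sibling groups limit every efficient CME selection method. Under rETH, two siblings per group can force a method to do almost as badly as selecting nothing, on models which are statistically easy. For bounded groups, and once it dominates the statistical cost, the price of avoiding this is of order $\sigma^2/\delta^2$ observations.

The lower bound is a worst-case statement about growing models, and it does not contradict the good performance reported for \texttt{cmenet} on small ones. Whether a similar barrier holds for randomly drawn CME models remains open. Our upper bounds are restricted to simple models, bounded degrees and the uniform design, and the exponent in the running time of Algorithm \ref{alg} grows with $d$. A practical method with the same guarantee, allowing active MEs and correlated factors, would be a useful next step.

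\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alon, N., Babai, L., and Itai, A. (1986). A fast and simple randomized parallel algorithm for the maximal independent set problem. \textit{Journal of Algorithms}, 7:567--583.
\item Asahiro, Y., Jansson, J., Miyano, E., Ono, H., and Zenmyo, K. (2011). Approximation algorithms for the graph orientation minimizing the maximum weighted outdegree. \textit{Journal of Combinatorial Optimization}, 22:78--96.
\item Calabro, C., Impagliazzo, R., Kabanets, V., and Paturi, R. (2008). The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. \textit{Journal of Computer and System Sciences}, 74:386--393.
\item Chen, Y., Ge, D., Wang, M., Wang, Z., Ye, Y., and Yin, H. (2017). Strong NP-hardness for sparse optimization with concave penalty functions. In \textit{Proceedings of ICML}.
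\item Ebenlendr, T., Kr\v{c}\'al, M., and Sgall, J. (2014). Graph balancing: a special case of scheduling unrelated parallel machines. \textit{Algorithmica}, 68:62--80.
\item Fawzi, O., Grospellier, A., and Leverrier, A. (2018). Efficient decoding of random errors for quantum expander codes. In \textit{Proceedings of STOC}. arXiv:1711.08351.
\item Gao, M. and Aragam, B. (2025). Optimality and computational barriers in variable selection under dependence. arXiv:2510.03990.
\item Ghoshal, S., Makarychev, K., and Makarychev, Y. (2024). Constraint satisfaction problems with advice. arXiv:2403.02212.
\item Gottesman, D. (2014). Fault-tolerant quantum computation with constant overhead. \textit{Quantum Information and Computation}, 14(15--16).
\item Impagliazzo, R. and Paturi, R. (2001). On the complexity of $k$-SAT. \textit{Journal of Computer and System Sciences}, 62:367--375.
\item Impagliazzo, R., Paturi, R., and Zane, F. (2001). Which problems have strongly exponential complexity? \textit{Journal of Computer and System Sciences}, 63:512--530.
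\item Kovalev, A. A. and Pryadko, L. P. (2013). Fault tolerance of quantum low-density parity check codes with sublinear distance scaling. \textit{Physical Review A}, 87:020304.
\item Kumar, R. and Sivakumar, D. (1999). Proofs, codes, and polynomial-time reducibilities. In \textit{Proceedings of the IEEE Conference on Computational Complexity}.
\item Mak, S. and Wu, C. F. J. (2019). \texttt{cmenet}: a new method for bi-level variable selection of conditional main effects. \textit{Journal of the American Statistical Association}, 114:844--856. arXiv:1701.05547.
\item Natarajan, B. K. (1995). Sparse approximate solutions to linear systems. \textit{SIAM Journal on Computing}, 24:227--234.
\item Sabbaghi, A. (2020). An algebra for the conditional main effect parameterization. \textit{Statistica Sinica}, 30:903--924.
\item Su, H. and Wu, C. F. J. (2017). CME analysis: a new method for unraveling aliased effects in two-level fractional factorial experiments. \textit{Journal of Quality Technology}, 49:1--10.
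\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \textit{Foundations of Computational Mathematics}, 12:389--434.
\item Valiant, L. G. and Vazirani, V. V. (1986). NP is as easy as detecting unique solutions. \textit{Theoretical Computer Science}, 47:85--93.
\item Wu, C. F. J. (2015). Post-Fisherian experimentation: from physical to virtual. \textit{Journal of the American Statistical Association}, 110:612--620.
\item Xie, K. and Deng, X. (2026). Adaptive bi-level variable selection of conditional main effects for generalized linear models. arXiv:2603.06871.
\item Zhang, Y., Wainwright, M. J., and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In \textit{Proceedings of COLT}.
\item arXiv:2612.17305 (2026). Universal local decoders for confined quantum LDPC codes.
\item arXiv:2612.37329 (2026). Minimum-weight decoding of general qLDPC codes with linear expected sequential time and logarithmic expected parallel time.
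\end{list}}

\appendix

\section{Proof of Theorem \ref{thm:stat}}\label{app:stat}

We begin with a lemma on the estimation step. Let $\mathbf Z$ have the columns $x_j$ for $j\in V$ and $x_jx_k$ for $\{j,k\}\in E$. Let $\mathcal E$ be the event $\lambda_{\min}(\mathbf Z^T\mathbf Z)\ge n/2$. On $\mathcal E$, let $(\hat a,\hat b)$ be the least-squares fit on the true graph. It agrees with the fit of Section \ref{sec:stat} whenever the graph is estimated correctly. Put
\[r_j=|\hat a_j-a_j|+\sum_{e\ni j}|\hat b_e-b_e|.\]
For every pattern $u_j$, the residuals $\hat a_j-\ip{u_j}{\hat b}$ and $a_j-\ip{u_j}{b}$ differ by at most $r_j$.

\begin{lemma}\label{lem:est}
Consider the uniform design and a simple model with degrees at most $d$ and coefficient magnitudes in $[1/2,b_{\max}]$.
\begin{enumerate}
\item[(a)] Conditionally on any design in $\mathcal E$, for all $U\subseteq V$ and $t>0$,
\[\PP(r_j\ge t\text{ for all }j\in U)\le\pi(t)^{|U|},\qquad \pi(t)=2^{(d+1)/2}\exp\Big\{-\frac{nt^2}{64(d+1)\sigma^2}\Big\}.\]
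\item[(b)] Suppose $n\ge C(s+\sigma^2)\log p$, with $C$ large in terms of $d$ and $b_{\max}$. Then with probability at least $1-3/(4p)$, the graph is estimated correctly, $\mathcal E$ holds, and $\max_jr_j<1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The estimation error is centered Gaussian with covariance $4\sigma^2(\mathbf Z^T\mathbf Z)^{-1}\preceq\nu^2\mathbf I$, where $\nu^2=8\sigma^2/n$. Let $\omega$ be its restriction to $U$ and the edges meeting $U$. This has at most $(d+1)|U|$ coordinates, so
\[\EE\exp\{\|\omega\|^2/(4\nu^2)\}\le2^{(d+1)|U|/2}.\]
By Cauchy--Schwarz, $\sum_{j\in U}r_j^2\le2(d+1)\|\omega\|^2$. Markov's inequality gives the claim.

(b) The statistic $2n^{-1}\sum_iy_ix_{i,j}x_{i,k}$ has mean $b_e$ on an edge $e=\{j,k\}$, and mean zero on other pairs. Changing $x_j$ changes $f$ by at most $2b_{\max}\deg(j)$. Also $\sum_j\deg(j)^2\le2ds$ and $\EE f=0$. By the bounded differences inequality, $y_i$, and hence $y_ix_{i,j}x_{i,k}$, has squared sub-Gaussian norm $O(b_{\max}^2ds+\sigma^2)$. So all the statistics are within less than $1/4$ of their means, except with probability $1/(4p)$.

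The rows of $\mathbf Z$ are independent, with identity second-moment matrix and at most $3s$ entries, all equal to $\pm1$. The matrix Chernoff inequality (Tropp, 2012) gives $\PP(\mathcal E^c)\le3se^{-n/(24s)}\le1/(4p)$. Finally, by (a), the probability that $\mathcal E$ holds and some $r_j\ge1/4$ is at most $p\,\pi(1/4)\le1/(4p)$.
\end{proof}

On the event in part (b), $z_j\in\Lambda_j$ for every $j$, and each $u_j\in\Lambda_j$ satisfies $|a_j-\ip{u_j}{b}|<1/2$. By the global margin, $z$ is the only configuration whose patterns all lie in the lists. This proves Theorem \ref{thm:stat}. \qed

\section{Embedding a circuit in a CME model}\label{app:embed}

A \textit{literal} of a circuit is an input, a gate, or the negation of either. Each gate is the AND of two earlier literals, and one literal is the output. Given a graph with edge weights $w_e$ and vertex targets $a_j^0$, a \textit{solution} is an orientation in which the edges leaving each vertex $j$ have total weight $a^0_j$.

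\begin{lemma}\label{lem:embed}
Suppose $W$ is not $q$-Sidon. Take a circuit with $N$ inputs and $M$ gates, a list of $m\ge0$ marked literals, and an integer $L\ge1$. In time polynomial in $N,M,m,L$ one can construct a simple graph, weights $w_e\in W$ and integer targets $a^0_j$ with the following properties.
\begin{enumerate}
\item[(a)] The graph has $s=s_0+mL$ edges, where $N\le s_0\le C_q(N+M+m)$, and $mL$ of these form one directed reference path of length $L$ for each marked literal. All degrees are at least 2. If $W=\{1,2\}$ and $q=2$, all degrees are at most 3.
\item[(b)] Solutions are in bijection with accepted inputs, and the input can be read from the solution in polynomial time. In a solution, all in-degrees and out-degrees are at most $q$.
\item[(c)] In a solution, all edges of a reference path point forward if its literal is true, and all point backward otherwise.
\end{enumerate}
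\end{lemma}

\begin{proof}
\textit{Constraints.} Write $[\alpha_1,\alpha_2,\alpha_3]$ for the constraint that exactly one of three literals, counted with repetition, is true. For a gate $v=\alpha_1\wedge\alpha_2$, introduce variables $v_1,v_2,v_3$ and impose
\[[v,v_1,\neg\alpha_1],\qquad[v,v_2,\neg\alpha_2],\qquad[v_1,v_2,v_3].\]
These say $v+v_1=\alpha_1$, $v+v_2=\alpha_2$ and $v_1+v_2+v_3=1$. For each value of $(\alpha_1,\alpha_2)$ they have exactly one solution in $\{0,1\}$, and it has $v=\alpha_1\wedge\alpha_2$. For the output $o$, impose $[o,v_0,v_0]$ with a new variable $v_0$, which forces $o=1$ and $v_0=0$. Satisfying assignments of the constraints now correspond bijectively to accepted inputs.

\textit{A two-state vertex.} Choose distinct multisets $S,T$ of at most $q$ elements of $W$, with a common sum $\Sigma$, such that $t=|S|+|T|$ is minimal. Both are nonempty, they share no value, and $3\le t\le2q$. In particular $q\ge2$. Suppose $S'\subseteq S$ and $T'\subseteq T$ together have sum $\Sigma$. Then $T'$ and $S\setminus S'$ have equal sums. So either both are empty or, by minimality, $T'=T$ and $S'=\emptyset$. Hence a vertex with target $\Sigma$, whose incident weights are the elements of $S$ and $T$, must send out exactly its $S$-edges or exactly its $T$-edges. For $W=\{1,2\}$ and $q=2$ we have $S=\{1,1\}$, $T=\{2\}$ and $t=3$.

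\textit{Variables.} List the elements of $S$ and $T$ as $w^{(0)},\dots,w^{(t-1)}$, with $w_*=w^{(2)}$ in $S$. For each variable, let $r$ be the larger of $t$ and its number of occurrences in constraints and marks. Create vertices $P_i,P_i'$ for $i\in\mathbb Z_r$, all with target $\Sigma$. For $0\le l<t$, join $P_i$ to $P'_{i+l}$ by an edge of weight $w^{(l)}$.

Adjacent vertices must make opposite choices between $S$ and $T$, and the edges with $l\in\{0,1\}$ already connect the gadget. So the gadget has exactly two states. In the state \textit{true}, all $P_i$ send out their $S$-edges and all $P_i'$ their $T$-edges. The state \textit{false} is the reverse. Call the $r$ edges with $l=2$ \textit{taps}; they form a matching. Give each occurrence of the variable its own tap. Name the ends of that tap \textit{source} and \textit{sink}, so that it points from source to sink exactly when the occurring literal is true.

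\textit{Connections.} For each constraint, create vertices $Y$ and $Y'$ with targets $2w_*$ and $w_*$. Delete its three taps, and join their sources to $Y$ and their sinks to $Y'$ by edges of weight $w_*$. The out-weight of $Y$ is $w_*$ times the number of false literals, and that of $Y'$ is $w_*$ times the number of true literals. Both targets are therefore met exactly when the constraint holds. For each mark, replace its tap by a path of $L$ edges of weight $w_*$ from source to sink, with interior targets $w_*$. These targets force all edges of the path to point the same way.

These replacements preserve the weights incident to each gadget vertex, and keep the edges with $l\in\{0,1\}$. The gadget states thus determine the whole orientation, and they give a solution exactly when they satisfy the constraints. The graph is simple because $r\ge t$ and the taps form a matching. The size and degree bounds follow from the construction.
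\end{proof}

We identify an orientation with the configuration which chooses $J|K+$ for each arc $j\to k$. Out-degrees and in-degrees are then the sizes of the active sibling and cousin groups. The graph has at most $s$ vertices, so it can be placed on any $p\ge s$ factors.

\begin{lemma}\label{lem:sign}
If the circuit accepts some input, every configuration $u$ with $\ip{u_j}{w}=a_j^0$ for all $j$ is a solution.
\end{lemma}

\begin{proof}
Since a solution exists, $\sum_ja_j^0=\sum_ew_e$. The sum $\sum_j\ip{u_j}{w}$ contains each $w_e>0$ exactly once, with a sign. All these signs must therefore be positive.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

We use two published results.
\begin{itemize}
\item \textit{Isolation} (Calabro et al., 2008). If 3-SAT restricted to formulas with at most one satisfying assignment has randomized $O(2^{\kappa N})$-time algorithms for every $\kappa>0$, then rETH fails.
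\item \textit{Sparsification} (Impagliazzo, Paturi and Zane, 2001). For each $\kappa>0$, a 3-CNF on $N$ variables can be written, in time $2^{\kappa N}\mathrm{poly}(N)$, as a disjunction of at most $2^{\kappa N}$ 3-CNFs on the same variables, each with $O_\kappa(N)$ clauses.
\end{itemize}
Let $\theta$ be the infimum of those $\theta'$ for which a randomized $O(2^{\theta'N})$-time algorithm finds the satisfying assignment of every uniquely satisfiable 3-CNF with probability at least $2/3$. Then $\theta\le1$, and $\theta>0$ by isolation. Put $\kappa=\eps\theta/24$, and fix an integer $h$ with
\begin{equation}\label{eq:h}
(1+16/\eps^2)^{1/h}\le2^\kappa .
\end{equation}
The constant $c$ is chosen in Step 3, and depends only on $\eps$. Suppose the theorem fails for this $c$. Then some procedure achieves
\[\mathcal F=\{\mathrm{mis}(\hat\A)\le(1-\eps)s\}\]
with probability at least $\eps$, for all large $s$ and all models of the stated kind. We use it to obtain an exponent below $\theta$.

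\medskip\noindent\textit{Step 1: the graph.}
Take a uniquely satisfiable 3-CNF with satisfying assignment $\xi\in\{0,1\}^N$. After adding fewer than $h$ variables fixed by unit clauses, we may assume that $h$ divides $N$. Sparsify the formula, and carry out the remaining steps on each resulting formula, with all running times capped at the stated bounds. At least one of these formulas has $\xi$ as its only satisfying assignment. We analyze that one.

Split $\xi$ into $N/h$ blocks $\xi^{(i)}\in\{0,1\}^h$. Build a circuit which evaluates the formula and also computes, for each block $i$ and each $\alpha\in\{0,1\}^h$, the literal ``$\alpha\cdot\xi^{(i)}$ is even''. Mark these $m=2^hN/h\ge N$ literals. The circuit has $O_\eps(N)$ gates.

Apply Lemma \ref{lem:embed} with $W=\{1,2\}$ and $q=2$. Then $s_0\le c_1m$ for a constant $c_1$ depending only on $\eps$. Taking $L=\lceil2c_1/\eps\rceil$ gives
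\begin{equation}\label{eq:size}
s_0\le\eps s/2,\qquad N\le s\le c_2N,
\end{equation}
where $c_2$ depends only on $\eps$. Let $z$ be the unique solution, and $\A$ its set of CMEs.

\medskip\noindent\textit{Step 2: the model.}
As the degrees are at most 3, greedy coloring gives $\chi:E\to\{0,1,2,3,4\}$ with distinct colors on adjacent edges. For signs $\zeta\in\{\pm1\}^E$, set
\[b_e=w_e+\delta\zeta_e3^{\chi(e)},\qquad a_j=\ip{z_j}{b},\]
and let $f_\zeta$ be the function \eqref{eq:expand} with these coefficients. It is a simple model with active set $\A$ and coefficients $b_e\in[1/2,3]$. Its sibling and cousin groups have at most two active members.

For any pattern $u_j\ne z_j$,
\[\ip{u_j}{b}-a_j=\big(\ip{u_j}{w}-a^0_j\big)+\delta I,\qquad I=\sum_{e\ni j}(u_{j,e}-z_{j,e})\zeta_e3^{\chi(e)}.\]
The integer $I$ is nonzero, because the powers of 3 are distinct and the lowest one with a nonzero multiplier has multiplier $\pm1$ or $\pm2$. Also $|I|\le2(81+27+9)=234$. If the integer in parentheses is zero, the residual has magnitude at least $\delta$. Otherwise it has magnitude at least $1-234/500>1/2$. By Lemma \ref{lem:sign}, the second case occurs at some vertex for every configuration $u\ne z$. Hence $f_\zeta\in\M(s,3,\delta)$ for every $\zeta$.

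\medskip\noindent\textit{Step 3: simulating the data.}
We cannot compute $a$ without knowing $z$. Let $f^0_\zeta$ be the function \eqref{eq:expand} with the known coefficients $(a^0,b)$. Draw $\zeta$ uniformly, draw the design independently, generate the responses, and run the procedure, giving it $G$ and $b$. Write $\PP$ for the law of this experiment when the responses come from $f_\zeta$, and $\PP_0$ when they come from $f_\zeta^0$. Under both laws, $\mathcal F$ refers to the same fixed set $\A$. By Step 2, $\PP(\mathcal F)\ge\eps$.

Let $j(e)$ be the tail of $e$ in $z$. Then
\[(f_\zeta-f^0_\zeta)(\mathbf x)=\frac\delta2\sum_e\zeta_e3^{\chi(e)}x_{j(e)}.\]
Put $\Gamma=\sigma^{-2}\sum_i(f_\zeta-f_\zeta^0)(\mathbf x_i)^2$. For any design, averaging over $\zeta$ removes the cross terms, so
\[\EE\Gamma\le\frac{81^2\,n\delta^2s}{4\sigma^2}\le\Gamma_0,\qquad\text{where }\Gamma_0=\frac{81^2cs}{4}.\]
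By Markov's inequality, $\mathcal F'=\mathcal F\cap\{\Gamma\le2\Gamma_0/\eps\}$ satisfies $\PP(\mathcal F')\ge\eps/2$. Given $\zeta$ and the design, the Gaussian likelihood ratio $d\PP/d\PP_0$ has second moment $e^\Gamma$ under $\PP_0$. Cauchy--Schwarz therefore gives
\[(\eps/2)^2\le\PP(\mathcal F')^2\le\PP_0(\mathcal F)\,e^{2\Gamma_0/\eps}.\]

The experiment $\PP_0$ can be simulated without knowing $\xi$. Generating the digits which the procedure can read, to total variation error $O(2^{-s})$, and running the procedure take time $2^{O(cs)}\mathrm{poly}(s)$. By \eqref{eq:size}, we can choose $c$, depending only on $\eps$, so that this time is at most $2^{\kappa N}\mathrm{poly}(N)$ and $e^{2\Gamma_0/\eps}\le2^{\kappa N}$. Since $s\ge N$ and $\kappa<1$, the simulation error is negligible beside $(\eps^2/4)2^{-\kappa N}$. Thus $O_\eps(2^{\kappa N})$ independent runs include one on which $\mathcal F$ holds, with probability at least $0.9$.

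\medskip\noindent\textit{Step 4: decoding.}
Consider a run on which $\mathcal F$ holds, so that $|\hat\A\cap\A|-|\hat\A\setminus\A|\ge\eps s$. For a reference path edge $e$ with forward direction $j\to k$, define the vote
\[v_e=\mathbf 1\{J|K+\in\hat\A\}-\mathbf 1\{K|J+\in\hat\A\}.\]
Let $t_e=1$ if $e$ points forward in $z$, and $t_e=-1$ otherwise. At most $s_0$ correctly selected effects lie off the paths. Summing over the $mL$ path edges and using \eqref{eq:size},
\[\sum_et_ev_e\ge\eps s-s_0\ge\eps mL/2 .\]
Let $\bar v_i(\alpha)\in[-1,1]$ be the average vote on the path of the mark $(i,\alpha)$, and put
\[F_i(\psi)=2^{-h}\sum_{\alpha}\bar v_i(\alpha)(-1)^{\alpha\cdot\psi},\qquad\psi\in\{0,1\}^h.\]
On that path $t_e=(-1)^{\alpha\cdot\xi^{(i)}}$, by Lemma \ref{lem:embed}(c). So the average of $F_i(\xi^{(i)})$ over the blocks is at least $\eps/2$. Since $F_i\le1$, at least a fraction $\eps/4$ of the blocks have $\xi^{(i)}$ in the computable set
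\[\Psi_i=\{\psi:F_i(\psi)\ge\eps/4\}.\]
Parseval's identity gives $\sum_\psi F_i(\psi)^2\le1$, so $|\Psi_i|\le16/\eps^2$ on every run.

For each run, enumerate all partial assignments which either leave block $i$ free or set it to a member of $\Psi_i$, and which set at least $\eps N/4$ variables. By \eqref{eq:h} there are at most $2^{\kappa N}$ of them. On a run where $\mathcal F$ holds, one of them agrees with $\xi$. It leaves a uniquely satisfiable 3-CNF on at most $(1-\eps/4)N$ variables. Apply to each restricted formula an algorithm with exponent $\theta+\kappa$, repeated to have success probability $0.9$, and check every assignment returned.

\medskip\noindent\textit{Step 5: the contradiction.}
This finds $\xi$ with probability at least $0.81$. Sparsification, repetition and enumeration each contribute a factor $O_\eps(2^{\kappa N})$. As $\eps\theta/4=6\kappa$, the total time is
\[2^{3\kappa N}\,2^{(\theta+\kappa)(1-\eps/4)N}\,\mathrm{poly}(N)\le2^{(\theta-2\kappa)N}\,\mathrm{poly}(N).\]
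Bounded values of $N$ are handled by brute force. This contradicts the definition of $\theta$. \qed

\section{Proof of Theorem \ref{thm:sidon}}

(a) Apply Lemma \ref{lem:est}(b) with $d=2q$ and $b_{\max}=\max W$. With probability at least $1-1/p$ we obtain $G$, and rounding gives the integer vectors $a$ and $b$ exactly. Since the coefficients are positive, the CME on edge $e$ has coefficient $|b_e|$ and conditioned level $\mathrm{sgn}(b_e)$. Only its parent remains unknown.

The number $a_j$ is the sum of the at most $q$ coefficients in the sibling group of $j$. By the Sidon property, it determines their multiset. Create one slot at $j$ for each element of this multiset, and allow an edge $e$ to fill any slot of value $|b_e|$ at either of its ends. The true model gives a perfect matching of edges to slots, so a perfect matching can be found in polynomial time. Every such matching gives a configuration solving \eqref{eq:fit}, which equals $z$ by identifiability.

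(b) Take a circuit with exactly one accepted input, and apply Lemma \ref{lem:embed} with $m=0$. By Lemmas \ref{lem:embed} and \ref{lem:sign}, the function \eqref{eq:expand} with coefficients $(a^0,w)$ is a model in $\mathcal W(s,W,q)$. These coefficients are known, so the data can be simulated in polynomial time. A procedure as in the statement would return the solution, and hence the accepted input, with probability $1/2-o(1)$. The input can then be checked. By Valiant and Vazirani (1986), such a randomized polynomial-time algorithm for uniquely satisfiable instances implies $\mathrm{NP}=\mathrm{RP}$. \qed

\section{Proof of Proposition \ref{prop:Q}}

Apply Lemma \ref{lem:embed} to a circuit, with $W=\{1,2\}$, $q=2$ and $m=0$, and put $p=s$. We may assume $p$ is large. An orthogonal array of strength four with $O(p^2)$ runs can be built in polynomial time (Alon et al., 1986). On it, the constant, ME and 2FI columns are mutually orthogonal. Let $\mathbf y$ hold the values of \eqref{eq:expand} with coefficients $(a^0,w)$. We show that, if the circuit is satisfiable, any $\beta$ with $Q(\beta)\le\inf Q+\lambda^2$ yields an accepted input. Checking that input then decides satisfiability.

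A solution gives an exact fit with $s$ nonzero coefficients. Each effect lies in two groups, $g\le3\lambda/2$, and $\eta(t)\le\lambda t$. Hence $\inf Q\le3s\lambda^2$, and $Q(\beta)\le(3s+1)\lambda^2$.

Each group has $2p-1$ members, so every argument $t$ of $\eta$ is at most $3p\lambda$. The inequality $1-e^{-v}\ge v(1-v/2)$ then gives $\eta(t)\ge\lambda t(1-1.5p^{-2})$. An entry with $|\beta_k|\ge3\lambda$ has $g(\beta_k)=3\lambda/2$. If there were $s+1$ such entries, we would have
\[Q(\beta)\ge3(s+1)\lambda^2(1-1.5p^{-2})>(3s+1)\lambda^2.\]
So there are at most $s$. Let $\beta'$ keep only these entries. As $\mathbf X$ has at most $2p^2$ columns,
\[n^{-1/2}\|\mathbf y-\mathbf X\beta'\|_2\le\lambda\sqrt{6s+2}+6p^2\lambda=O(1/p).\]

By orthogonality, the ME and 2FI coefficients $(a',b')$ of the fit $\mathbf X\beta'$ are within $O(1/p)$ of $(a^0,w)$. In particular $b'_e\ne0$ on all $s$ edges, so $\beta'$ consists of exactly one CME per edge. Its configuration $u$ satisfies $\ip{u_j}{b'}=a_j'$. Since the degrees are at most 3, the integers $\ip{u_j}{w}-a_j^0$ are $O(1/p)$, and hence zero. By Lemma \ref{lem:sign}, $u$ is a solution. \qed

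\section{Proof of Theorem \ref{thm:upper}}

\textit{Running time.} A connected set of $t$ vertices is traced by a walk of length $2(t-1)$ around a spanning tree. So there are at most $pd^{2t}$ such sets, and they can be listed by listing walks. At most $6\ell p(d^23^d)^{6\ell}=p^{O_d(1)}$ candidate moves need to be examined at each step.

Call one pass of the outer loop a \textit{round}. No move creates an unsatisfied edge, and each repair removes at least one, so there are at most $dp$ rounds. Each round has at most $p$ improving moves, since the integer $H$ lies in $[0,p]$.

\medskip\noindent\textit{Wrong guesses are sparse.} Let $\B=\{j:\hat z_j\ne z_j\}$, computed from the fit on the true graph. If $j\in\B$, the local margin and the choice of $\hat z_j$ give $\delta-r_j\le r_j$, so $r_j\ge\delta/2$. We claim that, with high probability,
\begin{equation}\label{eq:sparse}
|U\cap\B|\le|U|/24\quad\text{for every connected }U\text{ with }|U|\ge\ell .
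\end{equation}
Choose $C$ so large that $2d^2\pi(\delta/2)^{1/24}\le e^{-5}$. Apply Lemma \ref{lem:est}(a), with a union bound over connected sets and their subsets. The probability that $\mathcal E$ holds and \eqref{eq:sparse} fails is at most
\[\sum_{t\ge\ell}pd^{2t}\,2^t\,\pi(\delta/2)^{t/24}\le2pe^{-5\ell}\le\frac1{4p}.\]
With probability at least $1-1/p$, both \eqref{eq:sparse} and the event of Lemma \ref{lem:est}(b) therefore hold. We assume this from now on. As shown in Appendix \ref{app:stat}, $z$ is then the only configuration within the lists. It remains to show that the algorithm never runs out of repairs.

\medskip\noindent\textit{An invariant.} For a labeling $u$, let $\Delta(u)=\{j:u_j\ne z_j\}$, and call the connected components of $\Delta(u)$ its \textit{clusters}. Resetting a cluster $U$ to $z$ is a move, because all outside neighbors of $U$ already carry their true patterns. The reset lowers $H$ by one at each vertex of $U\setminus\B$, and raises it by at most one at each vertex of $U\cap\B$. Consequently,
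\begin{equation}\label{eq:reset}
\text{if }|U|\le6\ell\text{ and }|U\cap\B|\le|U|/4,\text{ the reset of }U\text{ is improving.}
\end{equation}
We prove that at the start of every round:
\begin{enumerate}
\item[(i)] no improving move is available;
\item[(ii)] every cluster $U$ satisfies $|U\cap\B|>|U|/4$.
\end{enumerate}
This suffices. By (ii) and \eqref{eq:sparse}, every cluster has fewer than $\ell$ vertices. An unsatisfied edge meets some cluster, and resetting that cluster is a repair.

Both properties hold initially, since $H(\hat z)=0$ and $\Delta(\hat z)=\B$. Suppose they hold for the labeling $u$ at the start of a round. Let the round consist of a repair on $U_0$ and improving moves on $U_1,\dots,U_t$, ending at $u'$. Property (i) holds for $u'$ by the stopping rule of the inner loop.

For $i\ge1$, the set $U_i$ meets or is adjacent to $U_0\cup\dots\cup U_{i-1}$. Otherwise the same improving move would have been available at $u$, contrary to (i). Let $R$ be the union of $U_0,\dots,U_t$ and all clusters of $u$ which meet or are adjacent to one of them. Then $R$ is connected. Put $k=|R\cap\B|$.

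The set $R\cap\Delta(u)$ is a union of whole clusters. By (ii),
\[|R\cap(\B\cup\Delta(u))|\le|(R\cap\B)\setminus\Delta(u)|+4|R\cap\B\cap\Delta(u)|\le4k .\]
Outside $\B\cup\Delta(u)$ we have $u_j=z_j=\hat z_j$. So after the repair, at most $4k+\ell$ vertices of $R$ contribute to $H$. All later moves of the round take place inside $R$, and the $i$-th lowers $H$ by at least $|U_i|/2$. Hence $\sum_{i\ge1}|U_i|\le8k+2\ell$, and
\[|R|\le|U_0|+\sum_{i\ge1}|U_i|+|R\cap\Delta(u)|\le12k+3\ell .\]
If $|R|\ge\ell$, then $k\le|R|/24$ by \eqref{eq:sparse}. In either case $|R|\le6\ell$.

The clusters of $u$ outside $R$ are unchanged, and are not adjacent to $R$. Every cluster of $u'$ is therefore one of these or a subset of $R$, and has at most $6\ell$ vertices. As $u'$ admits no improving move, \eqref{eq:reset} gives (ii) for $u'$. This completes the induction, and the algorithm ends at $z$. \qed

\end{document}
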